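# The Computational Price of an Adversary in Bandit Linear Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that an efficient algorithm for stochastic linear bandits can always be converted into an efficient algorithm for adversarial linear bandits with the same regret exponent. The action set may be any finite set, even one over which linear optimization is NP-hard. The costs may range over any tractable convex set containing the origin, and the stochastic algorithm is used only as a black box. For a problem of size $n$, a horizon $T$, and any $0<\delta\le 1/2$, the conversion multiplies the regret by $(n\log T)^{O(\log(1/\delta))}T^{\delta}$. The guarantee holds with high probability against an adaptive adversary. We also prove that the exponent $\log(1/\delta)$ is optimal for black-box conversions. In particular, an overhead polynomial in $n$ and $\log T$ is impossible.**

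***Index Terms*—Bandit feedback, black-box reductions, computational complexity, online linear optimization.**

## I. Introduction

The multiarmed bandit problem has been solved twice. Robbins [2] posed it for payoffs drawn from fixed distributions, and algorithms for that model rest on sample averages and confidence intervals. Fifty years later, Auer *et al.* [3] allowed the payoffs to be arbitrary, which required different ideas. The same thing happened for large action sets with linear costs. Efficient stochastic algorithms maintain confidence regions [4]. The first efficient adversarial algorithm with $\sqrt T$ regret, the SCRiBLe method of Abernethy, Hazan, and Rakhlin [1], is built on a self-concordant barrier.

We ask whether the second solution can be obtained mechanically from the first. Suppose we are handed a program that learns well when the costs never change, and that we know no other way of finding good actions. Can we use it to compete with an adversary, and at what price?

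### A. Review of Stochastic and Adversarial Regret

A problem consists of an action set $\mathcal K\subset\mathbb Z^n$, whose vectors have entries at most $2^b$ in absolute value ($b\ge1$), and a compact convex set of costs $\mathcal F\subset\mathbb R^n$. We assume $0\in\mathcal F$ and $|f^\top x|\le1$ on $\mathcal F\times\mathcal K$. Rational actions are covered by rescaling.

On round $t$, the adversary chooses $f_t\in\mathcal F$ with knowledge of the past. The learner then draws $x_t\in\mathcal K$ and observes a number $z_t\in[-2,2]$ with conditional mean $f_t^\top x_t$. This includes the exact feedback of [1], as well as *binary feedback*, where $z_t=\pm2$. The regret is

$$\mathrm{Regret}_T=\sum_{t=1}^T f_t^\top x_t-\min_{u\in\mathcal K}\sum_{t=1}^T f_t^\top u .$$

In the *stochastic* problem, $f_t$ is one fixed unknown vector and the feedback is binary. A *solver with regret $S$* is an algorithm $\mathcal S$ whose expected regret over $T$ rounds is at most $S$ for every fixed $f\in\mathcal F$. Any algorithm designed for bounded noise can serve as a solver.

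An algorithm is *efficient* if its running time is polynomial in $T$ and in the size of the problem, which is at least $n+b$. We count real arithmetic operations. Convex quadratic programs over $\mathcal F$, or over an explicit polytope, are treated as efficiently solvable. We make no computational assumption about $\mathcal K$.

The *stochastic exponent* of a family of problems is the infimum of those $\rho\ge1/2$ for which an efficient solver has regret $\mathrm{poly}(\text{size})\,T^\rho$. The *adversarial exponent* is defined in the same way, with the guarantee required against every adversary.

### B. Efficient Learning in the Bandit Setting

If running time is ignored, regret $\mathrm{poly}(n)\sqrt{T}$ is attainable up to logarithms on every action set [5]. It is attainable efficiently when the convex hull of the actions has a computable barrier [1], [8], or when *every* linear function can be minimized over it [6], [7], [9].

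Many problems, however, are tractable only for their legal costs. With weights of both signs, minimum cut contains maximum cut, and shortest simple path contains longest path. Unbiased cost estimates do have both signs, so the algorithms just cited do not apply. The best general bound we know in this situation is $T^{2/3}$, and it requires an exploration basis in addition to an optimizer [10], [11]. Faster rates have come from special structure, such as convexity [12].

On the statistical side, Foster *et al.* [13] relate adversarial regret to the stochastic complexity of the convex hull of the model class; see also [14]. These results do not give efficient algorithms. On the computational side, offline oracles can be insufficient for efficient online learning [15] and for efficient bandit learning [16]. We are not aware of an earlier efficient reduction from adversarial to stochastic linear bandits.

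### C. Our Results

1) *Result 1:* Any solver with regret $S\ge\sqrt T$ yields an adversarial algorithm with regret $(nb\log T)^{O(\log(1/\delta))}T^\delta S$, using polynomially many runs of the solver. The stochastic and adversarial exponents therefore coincide for every family of problems.

2) *Result 2:* No efficient black-box reduction can replace $\log(1/\delta)$ by a function of smaller order.

Optimizing $\delta$, the worst-case overhead is $n^{\Theta(\log\log_n T)}$ when $b,\log T\le n$ and $\log_nT$ is large. Result 1 does not improve the dimension dependence on problems already covered by [1], [6]–[9]. Its value is that it applies to all problems.

Section II extracts two optimization tools from a solver. Section III uses them to build a basic learner. Section IV proves Result 1 and applies it to minimum cuts. Section V proves Result 2.

## II. A Stochastic Algorithm as an Optimization Tool

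### A. Definitions and Conventions

Fix a solver with regret $S\ge\sqrt T$, where $T\ge2$, and an integer $k\ge1$. With $c_0$ a sufficiently large absolute constant, put

$$m=\lceil c_0nb\log T\rceil,\qquad M=m^{2k},\qquad \eta=S/T,\qquad R=m^3S,$$

$$\alpha=\frac{T^{-2^{-k}}}{2M},\qquad \theta=\frac{\alpha}{40m^2M^2}.$$

We will prove the regret bound $m^{8k+8}T^{2^{-k}}S$, so we may assume that this is less than $2T$. Then $MR\le T$, $1/\theta\le T$, and $80m^2\eta\le1$. Note also that $1/\eta\le S$.

Append to every action a coordinate equal to $1$ and of cost zero, so that no action is the zero vector. Following Awerbuch and Kleinberg [17], we maintain linearly independent actions $b_1,\dots,b_d$, starting with any output of $\mathcal S$. They define the box

$$\mathcal B=\Big\{\sum_i c_ib_i:\ |c_i|\le2\Big\}.$$

Whenever a run of $\mathcal S$ outputs an action outside $\mathcal B$, we update the basis and restart the learner. An action outside the span is added to the basis. An action inside the span replaces a basis vector on which its coefficient exceeds $2$ in absolute value. The periods between restarts are called *phases*.

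The Gram determinant of the basis is a positive integer bounded by $((n+1)4^b)^d$, and each replacement multiplies it by more than $4$. Since $d\le n+1$, there are at most $m^2$ phases.

Within a phase we use the basis as a coordinate system. Thus $\mathcal B=[-2,2]^d$, and each $f\in\mathcal F$ acts on $\mathcal B$ as a vector in $[-1,1]^d$. We write $\|v\|_A^2=v^\top Av$.

### B. Running the Solver on Estimates

To *run $\mathcal S$ on a function $\tilde g$* is to simulate it for $T$ rounds with binary feedback of mean $\tilde g(x)$, clipped to $[-1,1]$. A simulation uses no rounds of the real game.

For binary feedback with means $a,a'\in[-1,1]$, the $\chi^2$ bound gives

$$\mathrm{KL}\le (a-a')^2/3.\tag{1}$$

The next lemma is a change-of-measure argument of the kind normally used for lower bounds, as in [13].

**Lemma 2.1:** Let $g\in\mathcal F$ and $\tilde g:\mathcal K\to\mathbb R$. With probability at least $1/2$, a run of $\mathcal S$ on $\tilde g$ plays some $x$ such that

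$$g^\top x-\min_{u\in\mathcal K}g^\top u\le 4\eta+4S\,(\tilde g(x)-g^\top x)^2 .\tag{2}$$

*Proof:* Call an action poor if it violates (2). A run on the true cost $g$ that plays only poor actions has regret above $4S$, so this event has probability at most $1/4$.

Stop the runs on $g$ and on $\tilde g$ when they first select an action that is not poor. By (1) and the chain rule, the divergence of the first stopped transcript from the second is at most

$$\frac13\,\mathbb E_g\sum_{t:\,x_t\text{ poor}}(\tilde g(x_t)-g^\top x_t)^2\le\frac13\cdot\frac{S}{4S}=\frac1{12}.$$

By Pinsker's inequality, their total variation distance is less than $1/4$. ∎

In particular, for a known $g\in\mathcal F$, the best action seen in $m$ runs is $4\eta$-optimal except with probability $2^{-m}$.

### C. Replacing a Point by a Mixture of Actions

The second tool is the approximate projection of Kakade, Kalai, and Ligett [10], in the form of [11]. We include a proof for the norms that we need.

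**Lemma 2.2:** Let $v'\in\mathbb R^d$ and $I\preceq A\preceq 2T^2I$. There is a procedure $\mathrm{Decompose}(v',A)$, making $T^{O(1)}$ runs of $\mathcal S$ and failing with probability at most $T^{O(1)}2^{-m}$, that either ends the phase or returns a point $v\in\mathcal B$ and a distribution on $\mathcal K\cap\mathcal B$ with mean $y$ such that

$$\|v-u\|_A\le\|v'-u\|_A\quad\forall u\in\mathcal K\cap\mathcal B,\qquad f^\top(y-v)\le6\eta\quad\forall f\in\mathcal F.$$

*Proof:* Let $v$ be the $A$-projection of $v'$ onto $\mathcal B$. Run online gradient ascent [18] over $\mathcal F$, in the coordinates of the phase. At each iterate $g$, find a $4\eta$-optimal action $x$ and use $x-v$ as the gain vector.

If $g^\top(x-v)\le5\eta$ for $O(d^2/\eta^2)$ steps, return the uniform distribution on the actions found. The average regret of gradient ascent is then at most $\eta$, which gives the second inequality.

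Otherwise, at some step every action $u$ satisfies $g^\top(u-v)\ge\eta$. Replace $v$ by its $A$-projection onto the part of $\mathcal B$ in this half-space, and begin again. This moves $v$ by at least $\eta/\sqrt d$. It therefore reduces $\|v-u\|_A^2$ by at least $\eta^2/d$ for every $u\in\mathcal K\cap\mathcal B$. That quantity starts at no more than $32dT^2$, so there are $T^{O(1)}$ repetitions. ∎

This is the only place where we access $\mathcal F$. Projections onto it with inverse-polynomial accuracy suffice.

## III. Low-Regret Learning Within an Epoch

Each phase will be divided into *epochs*. An epoch starts with a *pool* $\mathcal P\subset\mathcal K\cap\mathcal B$ of fewer than $M$ actions. Its learner needs two properties. A pool action must be well measured unless it is expensive. Any other action in the box must be poorly measured if it performs much better than the learner.

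For the first property we use exponential weights with the optimistic bias of Bartlett *et al.* [19]. For the second we add one expert, the *tracker*, which runs an online Newton method [20] with a penalty for uncertainty.

---

**Algorithm 1** Epoch($\mathcal P$)

The experts are the tracker and the actions in $\mathcal P$. Set $\gamma=40d^2\eta$, $\beta=\theta\eta$, $A_0=I/\beta$, and $v_1'=0$. On round $t=1,2,\dots$ of the epoch:

1. Call $\mathrm{Decompose}(v_t',A_{t-1})$ to obtain $v_t$ and the tracker's distribution. Let $y_{t,i}$ be the mean action of expert $i$.
2. With probability $\gamma$, play a uniformly random basis action. Otherwise follow an expert drawn from $q_{t,i}\propto\exp(-\eta\sum_{s<t}\ell_{s,i})$.
3. Let $Q_t$ be the inverse second-moment matrix of the law of $x_t$. Observe $z_t$ and set
$$\tilde f_t=z_tQ_tx_t,\qquad \ell_{t,i}=\tilde f_t^\top y_{t,i}-5\eta\|y_{t,i}\|_{Q_t}^2 .$$
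4. Set $A_t=A_{t-1}+2\beta Q_t$, $\ h_t=\tilde f_t+2\beta Q_tv_t$, and $v_{t+1}'=v_t-A_t^{-1}h_t$.

---

With sums taken over the rounds of the epoch so far, define

$$G(x)=\sum_t(f_t^\top x-z_t),\qquad \tilde G(x)=\sum_t(\tilde f_t^\top x-z_t),$$

$$w(x)=\eta\sum_t\|x\|_{Q_t}^2,\qquad V(x)=w(x)+R .$$

The function $G$ is defined on all of $\mathcal K$. The other three are defined on $\mathcal B$ and are known to the learner.

**Proposition 3.1:** With probability at least $1-T^{-3}$, after every round of the epoch,

$$\eta\,(\tilde G(x)-G(x))^2\le m^2V(x)\qquad\forall x\in\mathcal K\cap\mathcal B,\tag{3}$$

$$G(x)\ge w(x)-R\qquad\forall x\in\mathcal P,\tag{4}$$

$$\theta G(x)\ge-2\theta^2w(x)-R\qquad\forall x\in\mathcal K\cap\mathcal B.\tag{5}$$

*Proof:* Let $\mathbb E_t$ denote expectation over $x_t$ and $z_t$, given $f_t$ and everything that precedes the draw. Then $\mathbb E_t\tilde f_t=f_t$ and $\mathbb E_t\tilde f_t\tilde f_t^\top\preceq4Q_t$. Exploration of the basis gives $Q_t\preceq I/(40d\eta)$, so for $v\in\mathcal B$,

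$$\|v\|_{Q_t}^2\le\frac1{10\eta},\qquad|\tilde f_t^\top v|\le\frac1{5\eta},\qquad\|\tilde f_t\|\le\frac1\eta .$$

Let $u_t\in\mathcal B$ be predictable, let $0<\zeta\le\eta$, and let $X_t\in[0,1]$ be adapted. Each of the following holds at all times, except with probability $2e^{-m}$:

$$\Big|\sum_t(\tilde f_t-f_t)^\top u_t\Big|\le4\zeta\sum_t\|u_t\|_{Q_t}^2+\frac m\zeta,\tag{6}$$

$$\sum_tX_t\le2\sum_t\mathbb E_tX_t+m,\qquad\Big|\sum_t(z_t-\mathbb E_tz_t)\Big|\le4\sqrt{mT}.\tag{7}$$

They follow from the maximal inequality for exponential supermartingales, using respectively $e^a\le1+a+a^2$ on $[-1,1]$, $e^a\le1+2a$ on $[0,1]$, and Hoeffding's lemma. We apply them $O(|\mathcal K|\log T)$ times, and $|\mathcal K|\le2^{3nb}$. Including failures of Decompose, the total failure probability is at most $T^{-3}$.

*Estimation.* Apply (6) with $u_t=x$ and every $\zeta=2^{-j}\eta$, $0\le j\le\lceil\log_2T\rceil$. Since $m/\eta\le V(x)\le2T$, one of these values lies between $\frac12\sqrt{m\eta/V(x)}$ and $\sqrt{m\eta/V(x)}$. It bounds the error by $6\sqrt{mV(x)/\eta}$, which proves (3).

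*Exponential weights.* Since $|\eta\ell_{t,i}|\le1$, the standard bound gives, for each expert $i$,

$$\sum_t\sum_jq_{t,j}\ell_{t,j}-\sum_t\ell_{t,i}\le\frac m\eta+\eta\sum_t\sum_jq_{t,j}\ell_{t,j}^2 .\tag{8}$$

As $\gamma\le1/2$, we have $\sum_jq_{t,j}y_{t,j}y_{t,j}^\top\preceq2Q_t^{-1}$. Hence

$$\sum_jq_{t,j}\|y_{t,j}\|_{Q_t}^2\le2d,\qquad\sum_jq_{t,j}\ell_{t,j}^2\le16\|x_t\|_{Q_t}^2+1 .$$

Applying (7) to $X_t=\eta\|x_t\|_{Q_t}^2$, whose conditional mean is $\eta d$, shows that the right side of (8) is $O(mS)$.

Let $\bar y_t=\sum_jq_{t,j}y_{t,j}$. Then $\|\bar y_t\|_{Q_t}^2\le 2d$ and $\mathbb E_tz_t\le f_t^\top\bar y_t+2\gamma$. By (6) with $\zeta=\eta$, and by (7),

$$\sum_t\sum_jq_{t,j}\ell_{t,j}\ge\sum_t\tilde f_t^\top\bar y_t-10dS\ge\sum_tz_t-O(m^2S).$$

Another use of (6) gives $\sum_t\ell_{t,i}\le\sum_tf_t^\top y_{t,i}-\eta\sum_t\|y_{t,i}\|_{Q_t}^2+mS$. Altogether,

$$\sum_t(f_t^\top y_{t,i}-z_t)\ge\eta\sum_t\|y_{t,i}\|_{Q_t}^2-R/2 .\tag{9}$$

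For a pool action this implies (4).

*The tracker.* Let $\phi_t(v)=\tilde f_t^\top v+\beta\|v\|_{Q_t}^2$, whose gradient at $v_t$ is $h_t$. For $x\in\mathcal K\cap\mathcal B$, expanding the squares gives

$$\phi_t(v_t)-\phi_t(x)=\tfrac12\|v_t-x\|_{A_{t-1}}^2-\tfrac12\|v_{t+1}'-x\|_{A_t}^2+\tfrac12\|h_t\|_{A_t^{-1}}^2 .$$

By Lemma 2.2, the first two terms sum over $t$ to at most $2d/\beta$. Since $A_t\succeq8\beta Q_t$, the last term is at most $\|\tilde f_t\|_{A_t^{-1}}^2+\frac\beta2\|v_t\|_{Q_t}^2$.

The variables $X_t=\beta\|\tilde f_t\|_{A_t^{-1}}^2$ lie in $[0,1]$, and

$$\sum_t\mathbb E_tX_t\le2\sum_t\operatorname{tr}\big(A_t^{-1}(A_t-A_{t-1})\big)\le2\sum_t\ln\frac{\det A_t}{\det A_{t-1}}\le2d\ln(1+T)\le m .$$

Thus (7) yields

$$\sum_t\tilde f_t^\top(v_t-x)+\frac\beta2\sum_t\|v_t\|_{Q_t}^2\le\theta w(x)+O(m/\beta).$$

Apply (6) with $\zeta=\beta/8$ to both $v_t$ and $x$. This gives $\sum_tf_t^\top(v_t-x)\le2\theta w(x)+O(m/\beta)$. The tracker's mixtures cost at most $6S$ more in total than the points $v_t$. Combine this with (9) for the tracker and multiply by $\theta$. Since $\theta/\beta\le S$, we obtain (5). ∎

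## IV. The Reduction

### A. The Difficulty of Measuring the Past

A natural plan is to run the solver after every round on the estimated cumulative cost. If it asks only about well-measured actions, then Lemma 2.1 and (5) certify that the regret is small.

The solver may instead ask about an action whose past cost is poorly known. We can add that action to the pool, but we cannot measure its past. Starting afresh does not help by itself. The adversary can then make the pool expensive, so that other actions are needed, and the dimension does not limit how often this happens.

We therefore carry earlier epochs forward as a regularizer, which keeps the solver near actions that used to be cheap. An epoch with weight $\lambda$ contributes in proportion to $\lambda$ to this regularizer, but in proportion to $\lambda^2$ to the squared error. We will show that the error in a suitable block of epochs is controlled by the costs in a larger block around it. This suggests squaring the weight at each step outward.

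### B. Constructing the Algorithm

Number the epochs of a phase $0,\dots,M-1$, using $k$ digits in base $m^2$. A *level-$j$ block* consists of all epochs with given first $j$ digits. Set

$$\lambda_k=1,\qquad\lambda_{j-1}=\alpha\lambda_j^2,$$

so that $\alpha\lambda_0=\alpha^{2^k}\le1/T$. For $i\le e$, put $\lambda_{ie}=\lambda_j$, where $j$ is the length of the common prefix of $i$ and $e$.

Give the quantities of Section III an epoch subscript, with completed epochs taking their final values. Define

$$\Psi_e=20R+\sum_{i<e}\lambda_{ie}\Phi_i,\qquad\Phi_e=\theta G_e+\Psi_e .\tag{10}$$

Unrolling the recursion gives $\Phi_e=\sum_{i\le e}\mu_{ie}(\theta G_i+20R)$. Here $\mu_{ee}=1$, and $\mu_{ie}=\lambda_{ie}+\sum_{i<l<e}\mu_{il}\lambda_{le}$ for $i<e$. When $i<l<e$, the smaller of $\lambda_{il}$ and $\lambda_{le}$ equals $\lambda_{ie}$, and the larger is at most $\alpha$. Induction gives

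$$\mu_{ie}\le(1+2M\alpha)\lambda_{ie}\le2\lambda_{ie}.\tag{11}$$

In particular, $\Phi_e(x)=Tg^\top x+\text{constant}$, where

$$g=\frac\theta T\sum_{i\le e}\mu_{ie}\sum_{t\in\text{epoch }i}f_t .$$

This vector belongs to $\mathcal F$, because $\mathcal F$ is convex and contains $0$. Define $\tilde\Phi_e$ and $\tilde g$ on $\mathcal B$ by replacing each $f_t$ with $\tilde f_t$. Our bound on the estimation error will be

$$U_e(x)=m^2M\theta^2\sum_{i\le e}\mu_{ie}^2V_i(x).$$

---

**Algorithm 2** One phase of the reduction

1. Set $e=0$ and $\mathcal P=\emptyset$.
2. Start a fresh copy of Epoch($\mathcal P$).
3. After each round, perform an *audit*: run $\mathcal S$ independently $m$ times on $\tilde g$.
4. If a run plays an action $x$ with $\tilde\Phi_e(x)\le8(U_e(x)+S)$, call one such action the *witness* of epoch $e$. Add it to $\mathcal P$, increase $e$, and return to step 2.

The phase ends as soon as any run of $\mathcal S$ leaves $\mathcal B$. If $e$ reaches $M$, or Decompose cannot finish within its bound, play arbitrarily from then on.

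---

### C. Main Result

**Theorem 4.1:** Let $\mathcal S$ be a solver with regret $S\ge\sqrt T$, let $k\ge1$, and let $m=\lceil c_0nb\log T\rceil$. Against any adaptive adversary, with probability at least $1-1/T$, the reduction satisfies

$$\mathrm{Regret}_T\le m^{8k+8}\,T^{2^{-k}}\,S .$$

Result 1 is the case $k=\lceil\log_2(1/\delta)\rceil$.

We work on the event that Proposition 3.1 holds in every epoch and that every audit either leaves $\mathcal B$ or finds an action satisfying (2). To apply Lemma 2.1 here, extend $\tilde g$ by the true cost outside $\mathcal B$; those values are never used. At most $T$ epochs contain a round, so this event fails with probability at most $T^{-2}+T^{O(1)}2^{-m}$. On this event we prove two lemmas.

**Lemma 4.1:** At all times, $\Phi_e\ge0$ on $\mathcal K$. If $x$ is the witness of epoch $e$, then

$$U_e(x)\ge R+\frac1{10}\sum_{i<e}\lambda_{ie}\Phi_i(x).\tag{12}$$

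**Lemma 4.2:** No phase produces $M$ witnesses.

We first derive the theorem from them.

*Proof of Theorem 4.1:* By Lemma 4.2, the algorithm never runs out of epochs. Sum (10) over the epochs of a phase. For every $u\in\mathcal K$,

$$\theta\sum_eG_e(u)\ge(1-M\alpha)\sum_e\Phi_e(u)-20RM\ge-20RM .$$

Over at most $m^2$ phases, this gives

$$\sum_{t=1}^T(z_t-f_t^\top u)\le\frac{20m^2RM}{\theta}=1600\,m^{8k+7}T^{2^{-k}}S .$$

By Azuma's inequality, replacing $z_t$ by $f_t^\top x_t$ adds at most $4\sqrt{mT}$, except with probability $e^{-m}$. ∎

*Proof of Lemma 4.1:* By (3) and Cauchy–Schwarz, $\eta(\tilde\Phi_e-\Phi_e)^2\le U_e$ on $\mathcal K\cap\mathcal B$. Since $1/\eta\le S$, it follows that

$$|\tilde\Phi_e-\Phi_e|\le U_e+S.\tag{13}$$

Suppose an audit ends neither the epoch nor the phase, and let $x$ be an action from it that satisfies (2). Multiplying (2) by $T$ gives

$$\min_{\mathcal K}\Phi_e\ge\Phi_e(x)-4(U_e(x)+S)\ge\tilde\Phi_e(x)-5(U_e(x)+S)\ge3S .$$

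At the start of an epoch, $\Phi_e=\Psi_e\ge20R$ by induction on $e$. So $\Phi_e\ge3$ before every round that is played. One round changes $\Phi_e$ by at most $3\theta$, which proves nonnegativity.

For a witness, (13) gives $\Phi_e(x)\le9(U_e(x)+S)$. By (5),

$$\Psi_e(x)=\Phi_e(x)-\theta G_e(x)\le9U_e(x)+9S+2\theta^2w_e(x)+R\le10U_e(x)+10R .$$

Substituting the definition of $\Psi_e$ gives (12). ∎

*Proof of Lemma 4.2:* We use a familiar determinant argument. Let $B_1,\dots,B_m$ be positive semidefinite matrices of order at most $d+1$, with total trace at most $T^5$. Then

$$B_a\preceq I+\sum_{l<a}B_l\quad\text{for some }a.\tag{14}$$

Indeed, otherwise $\det(I+\sum_{l\le a}B_l)$ doubles at every step. This would give $2^m\le(1+T^5)^{d+1}$, contrary to the choice of $m$.

Suppose that all $M$ epochs end with witnesses. We choose nested blocks $J_0\supset J_1\supset\dots\supset J_k$, where $J_j$ has level $j$. Given $J_{j-1}$, arrange its $m^2$ sub-blocks into $m$ consecutive groups of $m$.

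First apply (14) to the groups in chronological order. To each group assign the form $\sum_i\Phi_i(x)^2$, summed over its epochs and viewed as a quadratic form in $(x,1)$. Each $\Phi_i$ has coefficients at most $22T$ in absolute value, so the trace condition holds. Let $Y$ be the selected group and $H_j$ the union of the earlier groups in $J_{j-1}$. By Cauchy–Schwarz and $\Phi_i\ge0$, every $x\in\mathcal K\cap\mathcal B$ satisfies

$$\sum_{i\in Y}\Phi_i(x)\le\sqrt M\Big(\sqrt{4d+1}+\sum_{i\in H_j}\Phi_i(x)\Big).\tag{15}$$

Next apply (14) to the $m$ sub-blocks of $Y$ in *reverse* chronological order, using the forms $\sum_iw_i(x)$. This selects a block $J_j\subset Y$ such that, on $\mathcal B$,

$$\sum_{i\in J_j}w_i(x)\le4d+\sum_{i\in Y\text{ after }J_j}w_i(x).\tag{16}$$

The last block $J_k$ is a single epoch $e$. Let $x$ be its witness. In every later epoch $i$, the action $x$ is in the pool. Hence (4) and $\Psi_i\ge20R$ give

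$$\theta w_i(x)\le\theta G_i(x)+R\le\Phi_i(x).\tag{17}$$

Now (16) bounds past uncertainty by future uncertainty, (17) bounds that by future cost, and (15) bounds that by past cost. Chaining them gives, for $1\le j\le k$,

$$\theta\sum_{i\in J_j}V_i(x)\le M\Big(3R+\sum_{i\in H_j}\Phi_i(x)\Big).\tag{18}$$

By (11) and the definition of $\theta$,

$$U_e(x)\le\frac{\alpha}{10M}\sum_{j=0}^k\lambda_j^2\,\theta\sum_{i\in J_j}V_i(x).$$

Since $\sum_iV_i(x)\le2T$, the term $j=0$ is at most $(\alpha\lambda_0)^2T\le1$. For the other terms use (18) and $\alpha\lambda_j^2=\lambda_{j-1}$. The sets $H_j$ are disjoint and precede $e$, and $\lambda_{ie}=\lambda_{j-1}$ for $i\in H_j$. Also $\sum_{j\ge1}\lambda_{j-1}\le1$. Therefore

$$U_e(x)\le1+\frac{3R}{10}+\frac1{10}\sum_{i<e}\lambda_{ie}\Phi_i(x),$$

which contradicts (12). ∎

*Computational efficiency:* A round requires one call to Decompose, $m$ further runs of $\mathcal S$, and linear algebra. Since $M\le T$, the total work is polynomial in $n$, $T$, and the running time of $\mathcal S$. The degree of this polynomial does not depend on $k$.

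### D. Consequences

With full information, efficient online learning follows from offline optimization [10], [21]. The theorem identifies the corresponding requirement under bandit feedback.

**Corollary 4.1:** The stochastic and adversarial exponents of every family of problems are equal. They are less than $1$ if and only if the following task takes time $P=\mathrm{poly}(\text{size},1/\varepsilon)$: given evaluations of an unknown $f\in\mathcal F$ on $\mathcal K$ with error at most $1/P$, find an $\varepsilon$-optimal action with probability at least $1/2$.

*Proof:* An adversarial algorithm is a solver. The opposite inequality between the exponents follows by taking $k$ large in Theorem 4.1.

Suppose the stated optimizer exists, with $P\ge1/\varepsilon$. Answer its evaluations by repeated play, run it $O(\log T)$ times, and commit to the output with the best evaluation. The stochastic regret is $O(P^3\log^2T+\varepsilon T)$, and we take $\varepsilon$ to be a small negative power of $T$.

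Conversely, run a solver on evaluations with error $T^{-1/2}$. By Lemma 2.1, with probability at least $1/2$ it plays an $8S/T$-optimal action. Return the played action with the best evaluation. ∎

As an example, fix $p\ge2$ and a graph with $N$ vertices and $n$ edges. An action partitions the vertices into $p$ nonempty parts and pays for the crossing edges, with $\mathcal F=[0,1/n]^n$. Optimization with signed weights is NP-hard here, and the method of [10] gives the exponent $2/3$.

**Corollary 4.2:** For fixed $p$ and $\delta>0$, adversarial bandit minimum $p$-cut has an efficient algorithm with regret $\mathrm{poly}(N)\,T^{1/2+\delta}$.

*Proof:* It suffices to give a solver. We proceed in stages $\Delta=1,\frac12,\frac14,\dots$ and maintain clusters of vertices, initially singletons. The invariant is that no optimal cut splits a cluster, and that the total weight between clusters is at most $3N^2\Delta$. If only $p$ clusters remain, play that cut.

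Otherwise, given two clusters, arrange the others into $p-1$ nonempty groups. Merging any two of the resulting $p+1$ sets gives a $p$-cut of cost $W-W_{ij}$, where $W_{ij}$ is the weight between those two sets and $W=\sum_{i<j}W_{ij}$. These costs determine each $W_{ij}$ with bounded coefficients. So $\mathrm{poly}(N)\Delta^{-2}\log T$ plays give, with high probability, nonnegative estimates of all inter-cluster weights to within $\Delta/N^2$. Every cut that respects the clusters is then known to within $\Delta/2$.

If the smallest estimated cut is at least $\Delta$, an optimal cut is within a factor $2$ of that minimum. Random contraction outputs any such cut with probability $\Omega_p(N^{-2p})$ [22]. We can therefore list them all and finish with a finite-armed algorithm [3].

If it is less than $\Delta$, the optimum is below $3\Delta/2$. Merge all pairs of clusters whose estimate exceeds $2\Delta$. This restores the invariant for $\Delta/2$.

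A stage lasting $t$ rounds has regret at most $3N^2\Delta t\le\mathrm{poly}(N)\sqrt{t\log T}$, and there are $O(\log T)$ stages. ∎

## V. The Overhead Is Necessary

The nested blocks of Section IV correspond to a real obstruction. We show this on a problem described by an oracle. Notation in this section is independent of Sections II–IV.

**Theorem 5.1:** Let $r$ be a sufficiently large integer and let $k\ge4$. Put $n=r^4$ and $T=r^{k(2\cdot4^k+1)}$, and suppose $T\le2^{r/2}$. There is a family of oracle problems in dimension $n$, with $b\le r$, such that:

1) Membership in $\mathcal K$ and separation for $\mathcal F$ take polynomial time.
2) One efficient solver has regret $O(n^2\sqrt N\log(nN))$ on every instance and for every horizon $N$.
3) Every learner making at most $2^{r/2}$ oracle queries has expected regret at least $n^{k/8-1}\sqrt T/16$ at horizon $T$ on some instance, against an oblivious adversary with binary feedback.

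To obtain Result 2, take $k=\lfloor\log_8(1/\delta)\rfloor$ for small $\delta$, and let $r$ grow. Since $T\le n^{8^k}$, we have $T^\delta\le n$. Runs of the solver, and convex programs over $\mathcal F$ solved by the ellipsoid method, use polynomially many queries. So an efficient reduction with overhead $(nb\log T)^aT^\delta$ must have $a=\Omega(\log(1/\delta))$.

### A. Construction

As in an example of [10], we hide an action that is useful only when the cost vector spells out its name. Here the name can be read cheaply only through certain probes, and the adversary releases each probe too late.

Put

$$\Delta_j=r^{-k4^{k-j}}\quad(0\le j\le k),\qquad\varepsilon=\Delta_0 .$$

Thus $\Delta_{j-1}=\Delta_j^4$ and $T=r^k/\varepsilon^2$. Strings over $[r]$ of length at most $k$ form the nodes of a tree.

An instance consists of a *key* $s\in\{0,1\}^r$ and a function $H$ that assigns bits $H_0(s',v),\dots,H_r(s',v)$ to each $s'\in\{0,1\}^r$ and each node $v$. The *password* of $v$ is $(H_q(s,v))_{q\in[r]}$. The *sign* of a leaf $\ell$ is $H_0(s,\ell)$. The oracle evaluates $H$ and decides membership in $\mathcal K$.

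*Costs.* A vector $y$ has nonnegative coordinates $\sigma^c$, $a_{ji}$, $\kappa_{jiq}^c$, and $\pi_{jiq}^c$, for $c\in\{0,1\}$, $j\in[k]$, and $i,q\in[r]$. They satisfy

$$\sum_ia_{ji}=\sigma^0+\sigma^1\le1,\qquad\kappa_{jiq}^0+\kappa_{jiq}^1=\pi_{jiq}^0+\pi_{jiq}^1=a_{ji}.\tag{19}$$

A pair *stores* the bit $c$ if its coordinate with superscript $c$ vanishes. Define

$$D_v=\sum_{j\le|v|}\sum_{i\ne v_j}a_{ji},\qquad C_{s'}=\sum_{j,i,q}\kappa_{jiq}^{s_q'} .$$

For every $s'$, every node $(v,i)$ of depth $j$, every $q$, and every leaf $\ell$, we also require

$$\pi_{jiq}^{H_q(s',(v,i))}\le2\sum_p\kappa_{jip}^{s_p'}+2D_v,\qquad\sigma^{H_0(s',\ell)}\le2C_{s'}+2D_\ell .\tag{20}$$

Given (19), a constraint in (20) can fail only if $s'$ and the node are the ones obtained by majority rounding of the coordinates on its right side. Separation therefore takes at most $kr+1$ evaluations of $H$.

*Actions.* We specify each action by its *price*, a nonnegative linear function of $y$. For $g,c\in\{0,1\}$, the actions are:

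- *Guesses*, with price $\varepsilon\sigma^g$.
- *Public probes*, with price $\varepsilon\sigma^g+a_{ji}$ or $\varepsilon\sigma^g+\pi_{jiq}^c$.
- *Locked probes*, for each node $v$ of depth $j-1$, with price
$$\varepsilon\sigma^g+\frac{\varepsilon}{\Delta_{j-1}}D_v+\frac{r^2\varepsilon}{\Delta_j}\kappa_{jiq}^c .\tag{21}$$
Such a probe must carry, in $r$ extra coordinates of cost zero, the password of some node $(v,i')$ with $i'>i$.
- The *hidden action* $u$, with price $C_s$.

All prices are at most $n$, and all their coefficients are multiples of $\varepsilon$ in $[0,1]$. Divide these coefficients by $\varepsilon$ to obtain integer actions, and take $f=\varepsilon y/n$. The cost of an action is then its price divided by $n$. After padding, the dimension is $n$. This proves part 1.

### B. An Efficient Solver

Let $\tau=N^{-1/2}$. To *measure* an action of price $P$, play it until its Hoeffding confidence radius is at most $(\hat P+\tau)/11$, where $\hat P$ is the empirical price. We choose the radii so that all confidence intervals hold with probability at least $1-1/N$.

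A measurement then takes $O(n^2\log(nN)/(P+\tau)^2)$ plays and incurs regret $O(n\sqrt N\log(nN))$. It ensures $|\hat P-P|\le(P+\tau)/10$, so

$$P'\ge2P+\tau\quad\Longrightarrow\quad\hat P'>\hat P.\tag{22}$$

To *read* a bit, measure its two probes and take the superscript of the cheaper one. The solver does the following for each $g\in\{0,1\}$.

1. Measure all public probes. Let $\ell_j$ maximize the estimated price of the probe for $a_{ji}$. This defines a leaf $\ell$.
2. For all $j$ and $i<i'$, read $\pi_{ji'}$ as a candidate password for $(\ell_{<j},i')$. If it makes the locked probes for $\ell_{<j}$ and $i$ legal, use them to read $\kappa_{ji}$ as a candidate key.
3. Test whether any candidate key gives a legal hidden action.

It then runs a finite-armed algorithm on the two guesses, together with $u$ if $u$ was found.

There are $O(n)$ measurements, and every probe costs at least as much as a guess. It remains to show that $u$ is found whenever $C_s+\tau<P_0$, where $P_0$ is the price of the cheaper guess.

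Consider the pass that uses this guess, and put $D=D_\ell$. By (20), $P_0\le2\varepsilon(C_s+D)$. Hence

$$C_s,\ \tau,\ P_0\le3\varepsilon D,$$

and in particular $D>0$. Let $j$ be the first level with $D_{\ell_{\le j}}>\Delta_jD$, and put $v=\ell_{<j}$. Then $D_v\le\Delta_{j-1}D$, and some index other than $\ell_j$ has mass $a_{ji}\ge\Delta_jD/(2r)$. By (22),

$$a_{j\ell_j}\ge\frac{\Delta_jD}{4r}-3\varepsilon D .$$

So there are two indices $i<i'$ whose masses are both at least $\Delta_jD/(5r)$.

By (20), each coordinate of $\pi_{ji'}$ whose superscript is the correct password bit is at most $8\Delta_{j-1}D$. Its probe has price at most $11\Delta_{j-1}D$. The opposite probe has price at least

$$\Big(\frac{\Delta_j}{5r}-8\Delta_{j-1}\Big)D\ge25\Delta_{j-1}D .$$

By (22), the password of $(v,i')$ is read correctly.

In (21), the probe for a correct key bit now has price at most $7\varepsilon D$. The opposite probe has price at least $(r/5-3)\varepsilon D\ge17\varepsilon D$. So the key is also read correctly, which proves part 2.

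### C. The Adversary

Draw $s$ and $H$ uniformly. The adversary visits the $r^k$ leaves in lexicographic order, spending $\varepsilon^{-2}$ rounds at each. At leaf $\ell$ it sets $a_{j\ell_j}=1$ for all $j$. It stores $s$ in each $\kappa_{j\ell_j}$, the password of $\ell_{\le j}$ in $\pi_{j\ell_j}$, and the sign of $\ell$ in $\sigma$.

This vector satisfies (20), since each constraint has either left side $0$ or right side at least $2$. The action $u$ always has price $0$. The regret is therefore the learner's total price divided by $n$.

We may assume that the learner tests each action for membership before playing it, and plays a guess if the test fails. Call a query *lucky* if it does any of the following:

- evaluates $H(s,\cdot)$;
- tests $u$;
- tests a locked probe that carries the password of an unvisited node $(v,i')$ which would unlock it.

We compare the real game with an ideal one. In the ideal game, queries to $H$ are answered by an independent random function. Membership tests ignore $u$ and the passwords of unvisited nodes. The last term of (21) is omitted from the feedback.

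The learner's view in the ideal game is independent of $s$ and of the unvisited passwords. So it makes a lucky query with probability at most $2r2^{-r/2}$.

Flipping the sign of one leaf changes the mean feedback by $\varepsilon/n$ on $\varepsilon^{-2}$ rounds. By (1) and Pinsker's inequality, the bit $g$ used on a given round of the ideal game equals the current sign with probability at most $1/2+1/n$. By Markov's inequality, the probability that it does so on more than $3T/4$ rounds is at most $2/3+4/(3n)$.

Call the middle term of (21) the *toll*. Stop both games at the first lucky query, or just before the total toll would reach $\varepsilon T/4$. Until then, the games differ only on locked probes with $i=\ell_j$.

Such a probe carries the password of a visited node $(v,i')$ with $i'>\ell_j$. The node $(\ell_{<j},i')$ has not been visited, so $v\ne\ell_{<j}$. The toll is therefore at least $\varepsilon/\Delta_{j-1}$. By (1), this round contributes divergence at most

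$$\Big(\frac{r^2\varepsilon}{n\Delta_j}\Big)^2=\frac{\varepsilon}{\Delta_{j-1}}\cdot\frac{r^4\varepsilon\Delta_j^2}{n^2}\le\text{toll}\cdot\frac{r^{4-2k}\varepsilon}{n^2}.$$

The total divergence is at most $r^{4-k}/n^2$. The stopped games, including their hidden variables, are thus within $1/n$ in total variation.

If the total price in the real game is below $\varepsilon T/4$, the toll never stops it. Either a query is lucky, or $g$ equals the sign on more than $3T/4$ rounds. The probability of this is at most

$$\frac23+\frac{7}{3n}+2r2^{-r/2}\le\frac34 .$$

The expected regret is therefore at least $\varepsilon T/(16n)=n^{k/8-1}\sqrt T/16$. Some fixed $(s,H)$ attains this bound, which proves part 3 and Theorem 5.1. ∎

## VI. Conclusion

For linear bandits with a tractable convex cost set, an adversary does not change the regret exponent attainable in polynomial time. To find that exponent for a new problem, it is enough to study fixed costs. The general conversion has a worst-case overhead of $n^{\Theta(\log\log_nT)}$, so its limitation appears only in the dependence on the dimension and on $\log T$.

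Our lower bound holds relative to an oracle and uses noisy feedback. We do not know whether a natural combinatorial problem exhibits a superpolynomial overhead.
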